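\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Accelerated Convex Optimization from Comparisons\\ with Almost Optimal Dependence on the Hessian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a twice continuously differentiable convex function on $\R^d$ when one can only ask which of two points has the smaller value. Suppose that the square roots of the Hessian eigenvalues sum to at most $S$ at every point, that a minimizer lies within distance $R$ of the starting point, and that $S$ and $R$ are known. We give a randomized method, {\tt NMC}, that finds an $\varepsilon$-solution with probability $3/4$ using $(SR/\sqrt{\varepsilon})^{1+o(1)}\ln^2(2d)$ exact comparisons. The Hessian eigenvectors are unknown and may change from point to point. One can take $S=\sum_i\sqrt{L_i}$, where the $L_i$ are coordinate-wise smoothness constants in any orthonormal basis. So the method almost attains the accelerated importance sampling rate of the best basis without knowing that basis. Up to the $o(1)$ in the exponent and the factor $\ln^2(2d)$, the bound is optimal in high dimension, even among methods that see function values. We also treat strongly convex functions, and bounds on the sum of the $\alpha$-th powers of the eigenvalues for $1/2\le\alpha\le1$.
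\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is smooth and convex. The only access to $f$ is a \emph{comparison}: given $x$ and $y$, an oracle reports whether $f(x)\le f(y)$. A method of this kind behaves identically on $f$ and on every strictly increasing transformation of $f$.

\medskip\noindent\textbf{Direct search.} Comparisons drive classical direct search, Random Pursuit \cite{stich} and the Stochastic Three Points method {\tt STP} \cite{stp}; see \cite{saha,sx} for further developments. Under $L$-smoothness alone, their complexity is at least linear in $d$. Better bounds hold when most Hessian eigenvalues are small. For Random Pursuit, $dL$ can be replaced by the trace of a smoothness matrix that the method does not know \cite{omiya}. For two-point methods that see values, a pointwise bound on the Hessian trace suffices \cite{trace}. These rates are not accelerated.

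\medskip\noindent\textbf{Momentum.} Gorbunov, Bibi, Sener, Bergou and Richt\'arik \cite{smtp} added heavy ball momentum to {\tt STP}. Their method {\tt SMTP} performs well in experiments, but its guarantees have the same order as those of {\tt STP}. Indeed, with constant stepsize $\gamma$ and momentum $\beta$, its trial points are those of {\tt STP} with stepsize $\gamma/(1-\beta)$. The accelerated complexity $d\sqrt{LR^2/\varepsilon}$ of Nesterov and Spokoiny \cite{ns} was recently obtained from comparisons by Richt\'arik and Mahran \cite{rm}, up to logarithms, and by Lobanov \cite{focus}. It is optimal under $L$-smoothness in high dimension \cite{dorn}.

\medskip\noindent\textbf{Importance sampling.} The second method of \cite{smtp}, {\tt SMTP\_IS}, follows \cite{stpis} and samples coordinates according to their smoothness constants $L_i$. Accelerated coordinate methods depend on $\sum_i\sqrt{L_i}$ \cite{az,nst}, and this dependence is attainable from comparisons for strongly convex $f$ \cite{lgk}. These methods are given a basis and its constants. In the experiments of \cite{smtp} the constants had to be estimated from a surrogate model, and the gain from importance sampling was inconsistent. The authors attributed this to being confined to one basis.

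The natural basis-free quantity is $S_{1/2}=\sup_x\tr\big(\nabla^2f(x)^{1/2}\big)$, introduced by Yue, Yang, Fang and Lin \cite{yue}. Using function values, they give an accelerated bound in terms of $S_{1/2}$ for quadratics. Their bound for other convex functions needs a Lipschitz Hessian and has a term linear in $d$. We ask whether comparisons alone give the accelerated rate with $S_{1/2}$ in place of $\sum_i\sqrt{L_i}$.

\medskip\noindent\textbf{Contributions.} Our results concern convex $f\in C^2$ and exact comparisons. The method is given a bound $R$ on the distance to a minimizer and one number $S_\alpha\ge\sup_x\tr(\nabla^2f(x)^\alpha)$, where $1/2\le\alpha\le1$.
\begin{itemize}
\item \textbf{Acceleration with polylogarithmic dependence on $d$.} The method {\tt NMC} (Algorithm~\ref{alg:nmc}) finds an $\varepsilon$-solution with probability $3/4$ from $\big(S_\alpha(R^2/\varepsilon)^\alpha\big)^{1+o(1)}\ln^2(2d)$ comparisons. For bounded $S_{1/2}$ and $R$ this is $\varepsilon^{-1/2-o(1)}\ln^2(2d)$. The earlier comparison bounds above that avoid a power of $d$ without a given basis are of order $\varepsilon^{-1}$.
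\item \textbf{The importance sampling rate without the basis.} Up to the same factors, {\tt NMC} matches accelerated importance sampling in the best orthonormal basis. Its bound can be much smaller than the importance sampling bound of every basis.
\item \textbf{Almost optimality.} If $d$ is at least of order $S_\alpha(R^2/\varepsilon)^\alpha$, then that order of queries is necessary, even when function values are available.
\end{itemize}
These are results on query complexity. The hidden constants are very large, and we make no practical claim.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|c|c}
\toprule
Source & Oracle & Requires & Convex & $\mu$-strongly convex\\
\midrule
{\tt SMTP\_IS} \cite{smtp} & values & basis and $L_i$ & $d\sum_iL_iR_\infty^2/\varepsilon$ & $\sum_iL_i/\mu$\\
\cite{omiya} & line search & $\nabla^2f\preceq\mathbb{L}$ & $\tr(\mathbb{L})R_2^2/\varepsilon$ & $\tr(\mathbb{L})/\mu$\\
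\cite{focus} & comparisons & $L$-smoothness & $d\sqrt{LR^2/\varepsilon}$ & $d\sqrt{L/\mu}$\\
\cite{lgk} & comparisons & basis and $L_i$ & -- & $\sum_i\sqrt{L_i/\mu}$\\
\cite{yue} & values & quadratic $f$ & $S_{1/2}R_2/\sqrt\varepsilon+d$ & $S_{1/2}/\sqrt\mu$\\
{\tt NMC} & comparisons & the number $S_{1/2}$ & $(S_{1/2}R/\sqrt\varepsilon)^{1+o(1)}$ & $(S_{1/2}/\sqrt\mu)^{1+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Query bounds, with logarithmic factors omitted. $R_2$ and $R_\infty$ are the Euclidean and $\ell_\infty$ radii of the initial sublevel set. The last row is Theorems~\ref{thm:convex} and~\ref{thm:strong} with $\alpha=1/2$, under Assumptions~\ref{as:convex} and~\ref{as:spectrum}. One can always take $S_{1/2}\le\sum_i\sqrt{L_i}\le d\sqrt L$.}
\end{table}

\section{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\cC$ for the projection onto a closed convex set $\cC$, and $\{f\le c\}$ for a sublevel set. The vectors $s,s_i,\xi$ are standard Gaussian in $\R^d$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants.

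\begin{assumption}\label{as:convex}
The function $f$ is convex and twice continuously differentiable. It has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.
\end{assumption}

\begin{assumption}\label{as:spectrum}
For some $\alpha\in[1/2,1]$ and $S_\alpha>0$ we have $\tr\big(\nabla^2f(x)^\alpha\big)\le S_\alpha$ for all $x\in\R^d$.
\end{assumption}

The method knows $x^0,R,\alpha$ and $S_\alpha$. Our bounds contain the factor
\[
\chi(\kappa)=\exp\big(C\sqrt{\ln\kappa\,\ln\ln\kappa}\big)=\kappa^{o(1)}.
\]

\section{Nested Momentum from Comparisons ({\tt NMC})}\label{sec:method}

Let $\kappa=S_\alpha^{1/\alpha}R^2/\varepsilon$. By translating and rescaling $x$ and $f$, we assume in the description and the analysis that
\[
x^0=0,\qquad R=S_\alpha=1,\qquad \varepsilon=1/\kappa .
\]
By decreasing $\varepsilon$, we also assume that $\kappa$ exceeds a large absolute constant. The parameters are
\begin{gather*}
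K=\exp\sqrt{\ln\kappa\,\ln\ln\kappa},\qquad J=\lceil\ln\kappa/\ln K\rceil,\qquad \tau=K^{-1/2},\qquad m=\lceil100\sqrt K\ln\kappa\rceil,\\
\lambda_j=K^{-j},\qquad D_j=2K^{(J+50)(\alpha-1/2)}K^{j/2},\qquad N_j=\lceil K^{50}D_j\rceil\qquad(0\le j\le J+50).
\end{gather*}
Let $I$ be the least integer with $2^{-I}K^{-3/4}/12\le K^{-4}$. The number $D_j$ bounds how many directions have curvature above $\lambda_j$. Level $j$ of the method uses about $D_j$ random directions and makes about $\sqrt K$ calls to level $j-1$. Since $D_j=\sqrt KD_{j-1}$, all levels cost about the same.

\medskip\noindent\textbf{Normals and virtual points.} Fix a probing radius $t_0=(d\kappa)^{-C}$ with $C$ large. Let $\psi_y(s)=-1$ if $f(y+t_0s)\le f(y-t_0s)$, and $\psi_y(s)=1$ otherwise. This is the comparison of the two trial points of {\tt STP}. As in \cite{saha}, the vector
\[
\nn(y)=\sqrt{\pi/2}\;\EE\,[\psi_y(s)s]
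\]
approximates the unit normal $\nabla f(y)/\|\nabla f(y)\|$. We cannot afford to compute it in Euclidean norm. Instead we store \emph{virtual points} $p^0+\sum_la_l\nn(y_l)$ as lists of pairs $(a_l,y_l)$. The \emph{weight} of such a point is $\sum_l|a_l|$. Two operations use fresh random directions.
\begin{itemize}
\item ${\tt Sample}_j$ makes a virtual point explicit. It replaces each $\nn(y_l)$ by its empirical average over $N_j$ directions.
\item An inner product $\ip{\nn(y)}{\nn(y')}$ is estimated by $\cos(\pi\hat\theta)$, where $\hat\theta$ is the fraction of $N_0$ directions on which $\psi_y$ and $\psi_{y'}$ disagree \cite{charikar}. The estimate extends to linear combinations by linearity.
\end{itemize}

\begin{algorithm}[t]
\caption{${\tt NMC}_j(p^0,r)$: Nested Momentum from Comparisons}\label{alg:nmc}
\begin{algorithmic}[1]
\State \textbf{if} $j=0$ \textbf{then return} the better of $p^0$ and ${\tt Sample}_0\big(p^0-\frac54r\,\nn(p^0)\big)$
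\State $\Delta=rK^{-1/4}/12$ and $z=x=v=p^0$ \Comment{$z$ is explicit; $x,v,p$ are virtual}
\For{$k=1,\dots,m$}
\State $p=(1-\tau)x+\tau v$
\For{$i=0,\dots,I$}
\State $o={\tt NMC}_{j-1}\big(z,\,r/(8K^2)\big)$ \Comment{a point well inside $\{f\le f(z)\}$}
\State $(y,\rho)={\tt Project}_j(p,z,o,r)$
\State $x=p-\min\{\rho,2K^{1/3}r\}\,\nn(y)$
\State \textbf{if} $i<I$ \textbf{then} $z=$ the better of $z$ and ${\tt NMC}_{j-1}\big({\tt Sample}_j(x),\,2^{1-i}\tau\Delta\big)$
\EndFor
\State $M=$ estimate of $\ip{\nn(y)}{v-p}$
\State $v=v-\dfrac{\Delta^2}{\max\{\Delta,|M|\}}\,\nn(y)$
\EndFor
\State \textbf{return} $z$
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Two recursions.} To use few directions per step, one wants to estimate small differences of gradients. This requires their relative lengths, and comparisons do not determine those across different level sets. We therefore separate two tasks.

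The first task is to project onto one fixed sublevel set. The gauge function of that set is convex and can be evaluated by comparisons, as in \cite{gls,renegar}. If its center lies well below the level, the gauge inherits the spectral bound of $f$ except for one eigenvalue. The routine {\tt Project}, defined in Appendix~\ref{app:project}, uses this fact. It applies accelerated proximal steps \cite{catalyst} recursively over curvature scales (compare \cite{kelner}) and ends with a dual random projection \cite{zhang,pw}.

The second task is to reach lower levels, and Algorithm~\ref{alg:nmc} does this. Its inner loop imitates a ball optimization oracle \cite{ball} and also supplies the centers that {\tt Project} needs. Each outer step either decreases $f(z)$ substantially or moves $v$ towards a good point. The normalization by $M$ adapts the rank-one normalization of \cite{focus}.

The next two lemmas hold in a \emph{good run} of ${\tt NMC}_J(0,1)$. This is an event of probability at least $3/4$ on which all sampled averages behave typically. It is defined in Appendix~\ref{app:prelim}. All proofs are in the appendix.

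\begin{lemma}[Projection]\label{lem:project}
Consider a call ${\tt Project}_j(p,z,o,r)$ in a good run, and put $\cC=\{f\le f(z)\}$. Suppose that $p$ has weight at most $Kr/2$ and that
\begin{equation}\label{eq:promise}
f(o)\le f(z)-K^{-4}\lambda_jr^2,\qquad \dist(p,\cC)\le K^2r,\qquad\dist(2p-o,\cC)\le K^2r .
\end{equation}
Then the output satisfies $\|p-\rho\,\nn(y)-\Pi_\cC(p)\|\le K^{-5}r$.
\end{lemma}

\begin{lemma}[Key lemma]\label{lem:key}
In a good run, every call ${\tt NMC}_j(p^0,r)$ returns a point $z$ with
\[
f(z)\le\min_{\|u-p^0\|\le r}f(u)+\lambda_jr^2 .
\]
\end{lemma}

\subsection{Convex Case}

We state the results in the original units.

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as:convex} and~\ref{as:spectrum} hold. Let $\varepsilon>0$ and $\kappa=\max\{16,S_\alpha^{1/\alpha}R^2/\varepsilon\}$. Then {\tt NMC} makes at most
\[
\kappa^\alpha\,\chi(\kappa)\ln^2(2d)
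\]
comparisons. With probability at least $3/4$ it returns a point $z$ with $f(z)-f(x^*)\le\varepsilon$.
\end{theorem}

Keeping the best output of $k$ independent runs reduces the failure probability to $4^{-k}$. A standard packing argument shows that the exponent $\alpha$ cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k=\lfloor S_\alpha(R^2/(64\varepsilon))^\alpha\rfloor$ and suppose $1\le k\le d$. Consider a randomized method that makes at most $N$ comparisons. If it finds an $\varepsilon$-solution with probability $3/4$ for every $f$ satisfying Assumptions~\ref{as:convex} and~\ref{as:spectrum}, then $N\ge k-1$.
\end{theorem}

The same order is necessary with function values. By \cite[Theorem 2.1]{dorn}, minimizing $L$-smooth convex quadratics on $\R^k$ to accuracy $\varepsilon\le LR^2/32$ with probability $2/3$ takes at least $5k/16$ exact values. For $L=64\varepsilon/R^2$ these quadratics, viewed as functions on $\R^d$, satisfy Assumption~\ref{as:spectrum}.

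\subsection{Strongly Convex Case}

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{as:convex} and~\ref{as:spectrum} hold, and let $f$ be $\mu$-strongly convex with $\mu$ known. Let $0<\varepsilon\le\mu R^2/8$, and put $\kappa=\max\{16,8S_\alpha^{1/\alpha}/\mu\}$ and $T=\lceil\log_4(\mu R^2/(2\varepsilon))\rceil$. Then restarted {\tt NMC} finds an $\varepsilon$-solution with probability at least $3/4$ using at most
\[
\kappa^\alpha\,\chi(\kappa)\,T\ln(2T)
\]
comparisons.
\end{theorem}

\section{Comparison with Importance Sampling}

Let $u_1,\dots,u_d$ be an orthonormal basis and $H\succeq0$. Since $u_i^\top H^{1/2}u_i\le\|H^{1/2}u_i\|$, we have $\tr H^{1/2}\le\sum_i(u_i^\top Hu_i)^{1/2}$. This gives the following.

\begin{corollary}
Let Assumption~\ref{as:convex} hold. Suppose that $f$ is coordinate-wise smooth with constants $L_1,\dots,L_d$ in some unknown orthonormal basis, and that a number $S\ge\sum_i\sqrt{L_i}$ is known. Then Theorems~\ref{thm:convex} and~\ref{thm:strong} apply with $\alpha=1/2$ and $S_{1/2}=S$.
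\end{corollary}

In the strongly convex case $L_i\ge\mu$. So the leading factor $\sum_i\sqrt{L_i/\mu}$ improves term by term on the factor $\sum_iL_i/\mu$ of {\tt SMTP\_IS}.

The parameter $S_{1/2}$ can be far below $\sum_i\sqrt{L_i}$ in every basis. Take $f(x)=\frac\mu2\|x\|^2+\phi(\|x\|)$, where $\phi\in C^2$ is convex, vanishes on $[0,1]$, and satisfies $\phi'\le\mu$ and $\max\phi''=L$. Every basis has $L_i\ge L$ for all $i$, so $\sum_i\sqrt{L_i}\ge d\sqrt L$. At each point only the radial eigenvalue can exceed $2\mu$, so $S_{1/2}=\sqrt{L+\mu}+d\sqrt{2\mu}$ is admissible.

\section{Conclusion}

For convex $C^2$ functions with a known bound on $\tr(\nabla^2f)^\alpha$, where $1/2\le\alpha\le1$, exact comparisons attain the optimal high-dimensional query complexity up to a factor $\kappa^{o(1)}\ln^2(2d)$. Function values, a good basis and the individual smoothness constants are all unnecessary. We do not know whether the factor $\kappa^{o(1)}$ can be made polylogarithmic, or whether a single-loop method as simple as {\tt SMTP} can attain this rate.

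\newpage
\appendix
\part*{\Large Supplementary Material}

\section{Preliminaries}\label{app:prelim}

We use the normalization of Section~\ref{sec:method}. In particular $\tr\nabla^2f\le1$, so $f$ is $1$-smooth. Since $\kappa$ is large, every fixed positive power of $K$ that occurs below exceeds the constants and powers of $\ln\kappa$ that occur, and is less than $\kappa$.

\medskip\noindent\textbf{Good runs.} We call an event about one batch of Gaussian vectors \emph{typical} if, conditionally on the past, it fails with probability $O(e^{-K})$. An example is $\|s\|\le\sqrt d+K$, which we require of every direction drawn. The proofs below name at most $K^{O(1)}$ typical events per direction or batch. Each is named under conditions determined by the past. A run is \emph{good} if all named events occur. We show in Appendix~\ref{app:thms} that at most $\kappa^2$ directions are drawn. Hence a run is good with probability at least $1-\kappa^2K^{O(1)}e^{-K}\ge3/4$.

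\medskip\noindent\textbf{Precision.} We call a quantity \emph{polynomial} if it is at most $(d\kappa)^{O(1)}$. The recursions have depth $O(J)$, and their radii and tolerances change by a factor $K^{O(1)}$ per level. So these numbers, the $\lambda_j$, and their inverses are polynomial. Every explicit point is a sum of polynomially many sampled directions. In a good run, and under the hypotheses of the lemma in question, the proofs give polynomial bounds on the coefficients. So these points have polynomial norm.

Numerical steps are carried out to accuracy $(d\kappa)^{-C}$, with $C$ chosen after these bounds. We call the resulting errors \emph{rounding}. Every subroutine runs for a preset number of steps, so its cost is bounded even when its hypotheses fail.

\medskip\noindent\textbf{Moreau envelopes.} For convex $h:\R^d\to\R$ and $\lambda>0$, let
\[
h_\lambda(\zeta)=\min_y\Big\{h(y)+\frac\lambda2\|y-\zeta\|^2\Big\},
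\]
and let $y=\prox_\lambda h(\zeta)$ be the minimizer. The function $h_\lambda$ is convex and $\lambda$-smooth. For differentiable $h$ we have $\nabla h_\lambda(\zeta)=\lambda(\zeta-y)=\nabla h(y)$.

Suppose that $\nabla h$ is locally Lipschitz and that $h$ is $C^2$ off a closed null set. The bijection $y\mapsto y+\nabla h(y)/\lambda$ maps null sets to null sets. So for almost every $\zeta$,
\begin{equation}\label{eq:moreau}
\nabla^2h_\lambda(\zeta)=\lambda H(H+\lambda\,\mathrm{Id})^{-1},\qquad H=\nabla^2h(y).
\end{equation}
Since $a/(a+\lambda)\le(a/\lambda)^\alpha$ for $a\ge0$, we get
\begin{equation}\label{eq:tracef}
\tr\nabla^2f_\mu\le\mu^{1-\alpha}\le\mu D_j\qquad\text{for all }\mu\ge\lambda_j .
\end{equation}

For convex $\lambda$-smooth $F$, write $\cB_F(\zeta,w)=F(\zeta+w)-F(\zeta)-\ip{\nabla F(\zeta)}w$. We use the standard inequality $\|\nabla F(\zeta+w)-\nabla F(\zeta)\|^2\le2\lambda\cB_F(\zeta,w)$. It implies that $w\mapsto\sqrt{2\cB_F(\zeta,w)/\lambda}$ is $1$-Lipschitz.

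\medskip\noindent\textbf{Noise.} We call a random vector $\omega$ a \emph{$\sigma$-noise} if, conditionally on the past, $\EE\,\Phi(\omega)\le\EE\,\Phi(\sigma\xi)$ for every convex $\Phi$. It is then a $\sigma'$-noise for all $\sigma'\ge\sigma$, and $c\omega$ is a $|c|\sigma$-noise. Its Euclidean norm may be of order $\sigma\sqrt d$. The next two lemmas show that its effect does not depend on $d$.

\begin{lemma}\label{lem:noise}
Let $F$ be convex and $\lambda$-smooth, with $\tr\nabla^2F\le\lambda D$ almost everywhere and $D\ge1$. Let $F$ and $\zeta$ be determined by the past. Let $\omega$ be a $\sigma$-noise and put $\varsigma=\sigma K\sqrt D$. Then the following event is typical:
\[
\cB_F(\zeta,\omega)\le\tfrac12\lambda\varsigma^2,\qquad\|\nabla F(\zeta+\omega)-\nabla F(\zeta)\|\le\lambda\varsigma,\qquad\ip{\nabla F(\zeta)}\omega\le\varsigma\|\nabla F(\zeta)\| .
\]
\end{lemma}

\begin{proof}
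The heat equation gives
\[
\EE\,\cB_F(\zeta,\sigma\xi)=\frac12\int_0^{\sigma^2}\EE\tr\nabla^2F(\zeta+\sqrt t\,\xi)\,dt\le\frac12\lambda\sigma^2D .
\]
So the convex set $U=\{w:\cB_F(\zeta,w)\le\lambda\sigma^2D\}$ contains $\sigma\xi$ with probability at least $1/2$. By Gaussian isoperimetry, $\dist(\sigma\xi,U)>\sigma t$ has probability at most $e^{-t^2/2}$. Hence the convex function $\Phi(w)=\exp(\dist(w,U)^2/(4\sigma^2))$ satisfies $\EE\,\Phi(\omega)\le\EE\,\Phi(\sigma\xi)\le2$.

By Markov's inequality, $\dist(\omega,U)\le2\sigma\sqrt K$ is typical. On this event
\[
\sqrt{2\cB_F(\zeta,\omega)/\lambda}\le\sigma\sqrt{2D}+2\sigma\sqrt K\le\varsigma .
\]
This gives the first two bounds. The third is the Chernoff bound, since exponentials of linear functions are convex.
\end{proof}

\begin{lemma}[Noise stays near sublevel sets]\label{lem:level}
Let $u$ be determined by the past. Let $\omega$ be a $\sigma$-noise and put $\varsigma=\sigma K\sqrt{D_j}$. Then it is typical that
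\[
\dist\big(u+\omega,\{f\le f(u)+\lambda_j\varsigma^2\}\big)\le4\varsigma .
\]
\end{lemma}

\begin{proof}
Let $\mu\ge\lambda_j$ be the smallest number for which $G=\|\nabla f_\mu(u)\|\le3\mu\varsigma$. It exists because $G$ is continuous in $\mu$ and at most $\|\nabla f(u)\|$. Strong convexity of the proximal objective gives $f_\mu(u)\le f(u)-G^2/(2\mu)$. By \eqref{eq:tracef} and Lemma~\ref{lem:noise},
\[
f_\mu(u+\omega)\le f(u)-\frac{G^2}{2\mu}+G\varsigma+\frac{\mu\varsigma^2}2 .
\]
If $\mu=\lambda_j$, the right side is at most $f(u)+\lambda_j\varsigma^2$. Otherwise $G=3\mu\varsigma$, and it is less than $f(u)$. Finally, the point $u'=\prox_\mu f(u+\omega)$ satisfies $f(u')\le f_\mu(u+\omega)$ and $\|u+\omega-u'\|=\|\nabla f_\mu(u+\omega)\|/\mu\le4\varsigma$.
\end{proof}

We call $y$ \emph{regular} if $\nabla f(y)\ne0$ and $\psi_y(s)=\operatorname{sign}\ip{\nabla f(y)}s$ with probability at least $1-K^{-40}$. The two signs can differ only if $|\ip{\nabla f(y)}s|\le t_0\|s\|^2/4$. By the choice of $t_0$, the point $y$ is therefore regular whenever $1/\|\nabla f(y)\|$ obeys one of our polynomial bounds.

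\begin{lemma}\label{lem:normal}
\begin{enumerate}
\item[(a)] For every $y$ we have $\|\nn(y)\|\le1$. The error of ${\tt Sample}_j$ on a virtual point of weight at most $Kr/2$ is a $(K^{-23}r/\sqrt{D_j})$-noise.
\item[(b)] If $y$ is regular, then $\nn(y)$ is within $3K^{-20}$ of $\nabla f(y)/\|\nabla f(y)\|$. If $y$ and $y'$ are regular, it is typical that the estimate of $\ip{\nn(y)}{\nn(y')}$ has error at most $K^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a unit vector $e$ we have $\ip{\nn(y)}e\le\sqrt{\pi/2}\,\EE|\ip se|=1$. Put $X_i=\psi_y(s_i)s_i$ and let $\epsilon_i$ be independent random signs. For convex $\Phi$, symmetrization gives
\[
\EE\,\Phi\Big(\sum_i(X_i-\EE X_i)\Big)\le\EE\,\Phi\Big(2\sum_i\epsilon_iX_i\Big).
\]
The vectors $\epsilon_iX_i$ are independent standard Gaussians. So the error for one normal is a $(3/\sqrt{N_j})$-noise. By convexity, the error for a point of weight $W$ is a $(3W/\sqrt{N_j})$-noise. Now use $N_j\ge K^{50}D_j$.

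(b) Exact signs give exactly the unit normal. By the Cauchy--Schwarz inequality, wrong signs change its inner product with a unit vector by at most $2\sqrt{\pi/2}\,K^{-20}$. The exact signs at $y$ and $y'$ disagree with probability $\theta/\pi$, where $\theta$ is the angle between the gradients. Hoeffding's inequality finishes the proof.
\end{proof}

\section{Projection onto a Sublevel Set}\label{app:project}

Fix a call ${\tt Project}_j(p,z,o,r)$ that satisfies \eqref{eq:promise}, and put $\delta_0=K^{-4}\lambda_jr^2$. Define
\[
\gamma(x)=\inf\{t>0:\ o+(x-o)/t\in\cC\},\qquad h(x)=\frac{\delta_0}2\,(\gamma(x)-1)_+^2 .
\]

\begin{lemma}\label{lem:gauge}
The function $h$ is convex with locally Lipschitz gradient, and it vanishes exactly on $\cC$. Almost everywhere, $\tr\nabla^2h_{1}\le2$ and $\tr\nabla^2h_{\lambda_l}\le\lambda_lD_l$ for $0\le l\le J+50$.

On a ball of polynomial radius, $\nabla h$ and its Lipschitz constant are polynomial. On such a ball, a directional derivative of $h$ can be computed up to rounding with $O(\ln(d\kappa))$ comparisons.
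\end{lemma}

\begin{proof}
The gauge $\gamma$ is convex, and hence so is $h$. Let $\gamma(x)\ge1$, and let $y=o+(x-o)/\gamma(x)$, which lies on the boundary of $\cC$. Convexity gives
\[
A:=\ip{\nabla f(y)}{y-o}\ge f(y)-f(o)\ge\delta_0 .
\]
Apply the implicit function theorem to the equation $f(o+(x-o)/\gamma)=f(z)$. It shows that $\gamma$ is $C^2$ near $x$, with
\[
\nabla\gamma(x)=\frac{\nabla f(y)}A,\qquad\nabla^2\gamma(x)=\frac{P^\top\nabla^2f(y)P}{\gamma(x)A},\qquad P=\mathrm{Id}-(y-o)\nabla\gamma(x)^\top .
\]
So $\nabla h=\delta_0(\gamma-1)_+\nabla\gamma$ is locally Lipschitz, and outside $\cC$,
\[
\nabla^2h(x)=\delta_0\nabla\gamma\nabla\gamma^\top+\frac{\delta_0}A\,\frac{\gamma-1}\gamma\,P^\top\nabla^2f(y)P .
\]
For $w\perp\nabla\gamma(x)$ we have $Pw=w$, and thus $w^\top\nabla^2h(x)w\le w^\top\nabla^2f(y)w$. By eigenvalue interlacing, the $(i+1)$-st largest eigenvalue of $\nabla^2h(x)$ is at most the $i$-th largest eigenvalue of $\nabla^2f(y)$. Now \eqref{eq:moreau} gives $\tr\nabla^2h_\lambda\le\lambda(1+\lambda^{-\alpha})$ almost everywhere. This proves both trace bounds.

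The point $y$ lies on the segment $[o,x]$. Moreover $\|\nabla\gamma(x)\|\le\|y-x^*\|/\delta_0$ and $\gamma(x)=\ip{\nabla\gamma(x)}{x-o}$. So all the quantities above are polynomial. One comparison with $z$ decides membership in $\cC$. Bisection on $[o,x]$ therefore evaluates $h(x)$ to any inverse polynomial accuracy with $O(\ln(d\kappa))$ comparisons. A finite difference then gives the directional derivative.
\end{proof}

We represent a gradient of $h$ by a point at which it is attained. Inner products of a linear combination of such gradients with explicit vectors are then computable. The next lemma finds a point that represents the gradient of a Moreau envelope.

\begin{lemma}\label{lem:prox}
For $0\le l\le J+50$ there is a routine ${\tt Prox}_l(x,a,\sigma)$ with the following property. Let $x$ and $a$ be explicit points, and put
\[
g_a=\nabla h(a),\qquad\zeta=x+g_a/\lambda_l,\qquad g^\circ=\nabla h_{\lambda_l}(\zeta).
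\]
If $\|g_a-g^\circ\|\le\sigma$, then in a good run the output $y$ satisfies $\|\nabla h(y)-g^\circ\|\le K^{-9}\sigma$.

For $l=0$ the routine makes $K^{O(1)}\ln^2(d\kappa)$ comparisons. For $l\ge1$ it makes $\lceil48\sqrt K\ln K\rceil$ calls to ${\tt Prox}_{l-1}$ and $K^{O(1)}D_l\ln(d\kappa)$ other comparisons.
\end{lemma}

\begin{proof}
\emph{The case $l=0$.} Here $\lambda_0=1$. Let $n=\lceil K^{50}\rceil$ and $\Xi=n^{-1/2}[s_1,\dots,s_n]$. Let $t^*\in\R^n$ minimize
\[
\Theta(t)=h(x-\Xi t)+\ip{g_a}{\Xi t}+\tfrac12\|t\|^2,
\]
and put $g=\nabla h(x-\Xi t^*)$. Then $t^*=\Xi^\top(g-g_a)$. Write $h^*$ for the convex conjugate of $h$. The optimality conditions show that $g^\circ$ and $g$ minimize, respectively,
\[
\Psi(v)=h^*(v)-\ip vx+\tfrac12\|v-g_a\|^2,\qquad\hat\Psi(v)=h^*(v)-\ip vx+\tfrac12\|\Xi^\top(v-g_a)\|^2 .
\]

Let $U=\{v:\Psi(v)\le\Psi(g^\circ)+\sigma^2\}$. By strong convexity, $\|v-g_a\|\le3\sigma$ on $U$. Up to a constant, $\Psi(v)=(h_1)^*(v)-\ip v\zeta$. So Fenchel's inequality gives
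\[
\ip{v-g^\circ}w\le\Psi(v)-\Psi(g^\circ)+\cB_{h_1}(\zeta,w).
\]
Take $w=\sigma\xi$ and use $\EE\,\cB_{h_1}(\zeta,\sigma\xi)\le\sigma^2$. This yields $\EE\sup_{v\in U}\ip{v-g_a}\xi\le2\sigma$.

We use the matrix deviation inequality \cite{lmpv}. For a bounded set $Q\subset\R^d$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{v\in Q}\big|\|\Xi^\top v\|-\|v\|\big|\le\frac C{\sqrt n}\Big(\EE\sup_{v\in Q}\ip v\xi+u\sup_{v\in Q}\|v\|\Big).
\]
For $Q=U-g_a$ and $u=\sqrt K$, it shows that $|\hat\Psi-\Psi|\le4K^{-24}\sigma^2$ on $U$ is typical.

By convexity, $\hat\Psi\le\hat\Psi(g^\circ)$ on the segment $[g^\circ,g]$. So every point $v$ of this segment that lies in $U$ satisfies $\Psi(v)\le\Psi(g^\circ)+8K^{-24}\sigma^2$. Since $\Psi$ is continuous on the segment, the segment cannot leave $U$. Strong convexity now gives $\|g-g^\circ\|\le4K^{-12}\sigma$. Also $\|t^*\|\le4\sigma$.

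It remains to compute $t^*$. On the ball $\|t\|\le5\sigma$, the function $\Theta$ is $1$-strongly convex with a polynomial smoothness constant. Run $O(n^2\ln(d\kappa))$ steps of the ellipsoid method \cite{gls} on this ball, with gradients computed by Lemma~\ref{lem:gauge}. By the volume bound, some point $t'$ within rounding of $t^*$ is cut off at an iterate $t$ in the ball. The computed gradient at $t$ has nonnegative inner product with $t'-t$, so $\Theta(t)\le\Theta(t')$ up to rounding. Thus the iterate $\hat t$ with the smallest computed gradient equals $t^*$ up to rounding. The routine returns $x-\Xi\hat t$.

\medskip\emph{The routine for $l\ge1$.} Put $\lambda=\lambda_l$, $\lambda'=K\lambda$, $\nu=\lambda'/(K-1)$ and $F=h_{\lambda'}$, so that $1/\lambda=1/\nu+1/\lambda'$. The function
\[
\varphi(w)=\nu F(\zeta-w/\nu)+\tfrac12\|w\|^2
\]
is $1$-strongly convex and $K$-smooth. Its gradient is $w-G(w)$, where $G(w)=\nabla F(\zeta-w/\nu)$ is $K$-Lipschitz. The equation $w=G(w)$ is equivalent to $w=\nabla h(\zeta-w/\lambda)$, so the minimizer of $\varphi$ is $g^\circ$.

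We run Nesterov's method \cite{nesterov} on $\varphi$. Set $w_0=v_0=g_a$ and $y_{-1}=a$. Write $g_k=\nabla h(y_k)$ and $A_k=\sigma\max\{K(1-\tau/4)^k,K^{-11}\}$. For $0\le k<m'=\lceil48\sqrt K\ln K\rceil$, let
\begin{gather*}
u_k=\frac{w_k+\tau v_k}{1+\tau},\qquad b_k=\frac{g_a-u_k}\nu+\frac{g_a-g_{k-1}}{\lambda'},\qquad\hat b_k=\frac1{N_l}\sum_{i=1}^{N_l}\ip{b_k}{s_i}s_i,\\
y_k={\tt Prox}_{l-1}(x+\hat b_k,\,y_{k-1},\,5KA_k),\\
w_{k+1}=(1-\tau^2)u_k+\tau^2g_k,\qquad v_{k+1}=(1-\tau)v_k+\tau g_k .
\end{gather*}
The output is $y_{m'-1}$. The directions $s_i$ are fresh for each $k$. The vectors $u_k,v_k,w_k$ are stored as convex combinations of $g_{-1},\dots,g_{k-1}$. So $\hat b_k$ is computable up to rounding, and the stated cost follows.

\medskip\emph{One momentum step.} Define $V_k\ge0$ by $V_k^2=2(\varphi(w_k)-\varphi(g^\circ))+\|v_k-g^\circ\|^2$. By strong convexity, $\|u_k-g^\circ\|\le V_k$. We claim that
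\begin{equation}\label{eq:agd}
V_{k+1}\le(1-\tau/2)V_k+\sqrt2\,\tau\,\|g_k-G(u_k)\| .
\end{equation}
To check this, translate so that $g^\circ=0$ and $\varphi(0)=0$, and drop the index $k$. First suppose that $g=G(u)$. The new iterates are then $u-\tau^2\nabla\varphi(u)$ and $(1-\tau)v+\tau u-\tau\nabla\varphi(u)$. Use $K$-smoothness, convexity of $\|\cdot\|^2$, and the identity $\tau((1-\tau)v+\tau u)=(1-\tau)(u-w)+\tau u$. They give
\[
\tfrac12V_{k+1}^2\le(1-\tau)\Big[\varphi(u)+\ip{\nabla\varphi(u)}{w-u}+\tfrac12\|v\|^2\Big]+\tau\Big[\varphi(u)-\ip{\nabla\varphi(u)}u+\tfrac12\|u\|^2\Big].
\]
The first bracket is at most $V_k^2/2$, and the second is at most $0$. In general, an error $e$ in $g$ moves the new iterates by $\tau^2e$ and $\tau e$. Since $\sqrt{2\varphi}$ is $\sqrt K$-Lipschitz, this changes $V_{k+1}$ by at most $\sqrt2\,\tau\|e\|$. This proves \eqref{eq:agd}.

\medskip\emph{Induction on $k$.} We show that
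\begin{equation}\label{eq:ind}
V_k\le A_k,\qquad\|g_{k-1}-g^\circ\|\le3KA_k .
\end{equation}
This holds for $k=0$, because $V_0\le\sqrt{K+1}\,\sigma$. Assume it for some $k$. Then $\|b_k\|\le K^2\sigma/\lambda$.

Write $N=N_l$. If $b_k\neq0$, let $c\in\R^N$ list the components of the $s_i$ along $b_k$. Then
\[
\hat b_k=\frac{\|c\|^2}Nb_k+\frac{\|b_k\|\|c\|}N\xi^\perp,
\]
where $\xi^\perp$ is the projection onto $b_k^\perp$ of a standard Gaussian $\xi$ independent of $c$. The events $|\|c\|^2/N-1|\le K/\sqrt N$ and $\|\xi-\xi^\perp\|\le K$ are typical. So $\hat b_k-b_k$ is the sum of a vector of norm at most $3K\|b_k\|/\sqrt N$ and, conditionally on $c$, a $(2\|b_k\|/\sqrt N)$-noise. If $b_k=0$, there is only rounding.

The target of the recursive call is $\tilde G=\nabla F(x+\hat b_k+g_{k-1}/\lambda')$. On the other hand, $x+b_k+g_{k-1}/\lambda'=\zeta-u_k/\nu$. By Lemmas~\ref{lem:noise} and~\ref{lem:gauge},
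\[
\|\tilde G-G(u_k)\|\le5K\lambda'\|b_k\|\sqrt{D_l/N}+\text{rounding}\le K^{-12}\sigma .
\]
Since $\|G(u_k)-g^\circ\|\le KA_k$, we get $\|g_{k-1}-\tilde G\|\le5KA_k$. This is the hypothesis of the recursive call. By induction on $l$,
\[
\|g_k-G(u_k)\|\le5K^{-8}A_k+K^{-12}\sigma\le A_k/8 .
\]
Now \eqref{eq:agd} gives $V_{k+1}\le(1-\tau/4)A_k\le A_{k+1}$. Also $\|g_k-g^\circ\|\le KA_k+A_k/8\le3KA_{k+1}$. This proves \eqref{eq:ind}. Finally $A_{m'}=K^{-11}\sigma$, so the output has error at most $3K^{-10}\sigma$.
\end{proof}

\noindent\textbf{Definition of ${\tt Project}_j(p,z,o,r)$.} Put $\bar\lambda=\lambda_{j+50}$ and compute
\[
\hat p={\tt Sample}_j(p),\qquad a={\tt Prox}_{j+50}(\hat p,\,o,\,2K^2\bar\lambda r).
\]
If $f(a)\le f(z)$, return $y=z$ and $\rho=0$. Otherwise find by bisection, up to rounding, the point $y$ at which $[o,a]$ crosses the boundary of $\cC$. Return it together with
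\[
\rho=\frac1{\bar\lambda}\Big(\frac1{N_0}\sum_{i=1}^{N_0}\ip{\nabla h(a)}{s_i}^2\Big)^{1/2}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:project}]
Let $q=\Pi_\cC(p)$ and $\bar q=\prox_{\bar\lambda}h(p)$, and put $t=\max\{1,\gamma(\bar q)\}$. Comparing the proximal objective at $\bar q$ and $q$ gives
\[
\delta_0(t-1)^2+\bar\lambda\|p-\bar q\|^2\le\bar\lambda\|p-q\|^2 .
\]
Hence $\|p-\bar q\|\le\|p-q\|\le K^2r$ and $t-1\le K^{-21}$.

For some $q'\in\cC$ we have $\bar q-q=t(q'-q)+(t-1)(q-o)$. The vector $p-q$ is an outer normal of $\cC$ at $q$. Therefore
\begin{align*}
\ip{p-q}{\bar q-q}&\le(t-1)\ip{p-q}{q-o}\le(t-1)\ip{p-q}{2p-o-q}\\
&\le(t-1)\|p-q\|\dist(2p-o,\cC)\le K^{-17}r^2 .
\end{align*}
It follows that
\[
\|\bar q-q\|^2=\|p-\bar q\|^2-\|p-q\|^2+2\ip{p-q}{\bar q-q}\le2K^{-17}r^2 .
\]

We have $\nabla h_{\bar\lambda}(p)=\bar\lambda(p-\bar q)$ and $D_{j+50}=K^{25}D_j$. Lemmas~\ref{lem:noise}, \ref{lem:normal}(a) and~\ref{lem:gauge} give
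\[
\|\nabla h_{\bar\lambda}(\hat p)-\nabla h_{\bar\lambda}(p)\|\le K^{-9}\bar\lambda r .
\]
Since $\nabla h(o)=0$, the hypothesis of Lemma~\ref{lem:prox} holds. Adding the three errors, we obtain
\[
\|\nabla h(a)/\bar\lambda-(p-q)\|\le K^{-6}r .
\]

In both branches of the routine, $f(y)=f(z)$ up to rounding. So $\|\nabla f(y)\|\ge\delta_0/(2\|y-o\|)$, and \emph{$y$ is regular}. If $a\in\cC$, then $\nabla h(a)=0$ and we are done. Otherwise $\nabla h(a)$ has the direction of $\nabla f(y)$, up to rounding. It is typical that $\rho$ equals $\|\nabla h(a)\|/\bar\lambda$ up to relative error $K^{-20}$ and rounding. Lemma~\ref{lem:normal}(b) completes the proof.
\end{proof}

\section{Proof of the Key Lemma}

We first record that the output of {\tt NMC} stays near its starting point, apart from noise. This holds in every run. It is what allows the method to find a center below its current best point.

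\begin{lemma}[Locality]\label{lem:local}
In a call ${\tt NMC}_j(p^0,r)$, every virtual point has weight at most $Kr/2$. Every error of {\tt Sample} in this call or its descendants is a $(K^{-23}r/\sqrt{D_j})$-noise. At all times $z=p^0+e+\omega$, where $\|e\|\le Kr$ and $\omega$ is a sum of at most $j+1$ such errors. The output has the same form.
\end{lemma}

\begin{proof}
The case $j=0$ is immediate from Lemma~\ref{lem:normal}(a). Let $j\ge1$. The weight of $v$ is at most $m\Delta\le K^{1/3}r/2$. If $x$ has weight $W$ at the start of an outer iteration, its new weight is at most $(1-\tau)W+\tau m\Delta+2K^{1/3}r$. So all weights are at most $m\Delta+2K^{5/6}r\le Kr/2$.

A descendant at level $l$ has radius at most $K^{-3(j-l)/4}r$, while $\sqrt{D_l}=K^{-(j-l)/4}\sqrt{D_j}$. Lemma~\ref{lem:normal}(a) then gives the second claim.

Finally, $z$ is either $p^0$ or the output of a call at level $j-1$ started at ${\tt Sample}_j(x)$. The third claim follows by induction, since $Kr/2+K\cdot K^{-3/4}r\le Kr$.
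\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We use induction on $j$. Put $\lambda=\lambda_j$ and $G=\|\nabla f(p^0)\|$. Let
\[
c^*=\min_{\|u-p^0\|\le r}f(u)+\lambda r^2
\]
be the target level. Convexity gives $c^*\ge f(p^0)-rG+\lambda r^2$.

Let $j=0$, so that $\lambda=1$. If $G\le r$, then $f(p^0)\le c^*$. Otherwise $p^0$ is regular. Let $p^0+w$ be the sampled candidate. Lemma~\ref{lem:normal}, and Lemma~\ref{lem:noise} with $F=f$, give $\ip{\nabla f(p^0)}w\le-rG$ and $\cB_f(p^0,w)\le\frac12(\frac54r+K^{-22}r)^2\le r^2$. Hence $f(p^0+w)\le c^*$.

Now let $j\ge1$, and suppose that the output has value above $c^*$. Since $f(z)$ never increases, $f(z)>c^*$ throughout the call. We derive a contradiction.

\medskip\emph{Step 1: a reference point.} Let $u$ minimize $f$ over $\|u-p^0\|\le2r$. Then
\[
f(p^0)-2rG\le f(u)\le f(p^0)-2rG+2r^2 .
\]
So $c^*-f(u)\ge\max\{\lambda r^2,\,rG-2r^2\}$, and therefore
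\begin{equation}\label{eq:ratio}
f(p^0)-f(u)\le2rG\le\frac6\lambda\,(c^*-f(u)).
\end{equation}

\emph{Step 2: every projection succeeds.} Apply Lemma~\ref{lem:level} at $u$ to $\pm(2j+1)$ times each sampling error of Lemma~\ref{lem:local}. Distance to a convex set is a convex function. So every sum $\omega$ of at most $2j+1$ of these errors satisfies
\begin{equation}\label{eq:shift}
\dist\big(u\pm\omega,\{f\le f(u)+\lambda r^2/2\}\big)\le r .
\end{equation}

Write $z=p^0+e+\omega$ as in Lemma~\ref{lem:local}. By \eqref{eq:shift}, there is a point $u'$ with $\|u'-z\|\le2Kr$ and $f(u')\le f(z)-\lambda r^2/2$. The point $z+(u'-z)/(16K^3)$ lies within $r/(8K^2)$ of $z$. The induction hypothesis therefore gives
\[
f(o)\le f(z)-\frac{\lambda r^2}{32K^3}+\frac{K\lambda r^2}{64K^4}\le f(z)-K^{-4}\lambda r^2 .
\]

Next, $o=p^0+e'+\omega'$, where $\|e'\|\le2Kr$ and $\omega'$ is a sum of at most $2j+1$ sampling errors. Put $\cC=\{f\le f(z)\}$. By \eqref{eq:shift}, the point $u-\omega'$ is within $r$ of $\cC$. Since
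\[
2p-o-(u-\omega')=2(p-p^0)+(p^0-u)-e',
\]
we get $\dist(2p-o,\cC)\le4Kr$. Also $\dist(p,\cC)\le\|p-u\|\le Kr$. Thus \eqref{eq:promise} holds. So Lemma~\ref{lem:project} applies to every call of {\tt Project} in the loops, and every returned $y$ is regular.

We check that the truncation of $\rho$ is never active. Projection onto $\cC$ does not increase the distance to $u$. So, as long as there has been no truncation, each new $x$ satisfies $\|x-u\|\le\|p-u\|+K^{-5}r$. Moreover $\|v-u\|\le m\Delta+2r$. By induction,
\begin{equation}\label{eq:pu}
\|p-u\|\le m\Delta+2r+mK^{-5}r\le K^{1/3}r ,
\end{equation}
and hence $\rho\le2K^{1/3}r$. Consequently each new $x$ is within $K^{-5}r$ of $\Pi_\cC(p)$.

\medskip\emph{Step 3: the inner loop.} Fix an outer iteration, and put $\Lambda=64K\lambda$. Let $\mu\ge\Lambda$ be the smallest number for which $\bar q=\prox_\mu f(p)$ satisfies $\|p-\bar q\|\le\tau\Delta$. Then
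\begin{equation}\label{eq:dichotomy}
\|p-\bar q\|=\tau\Delta\qquad\text{or}\qquad\|\nabla f(\bar q)\|=\Lambda\|p-\bar q\|\le\Lambda\tau\Delta .
\end{equation}
Let $c_i$ be the value of $f(z)$ at the start of round $i$. Let $q_i$ be the projection of $p$ onto $\{f\le c_i\}$, and put $r_i=2^{-i}\tau\Delta$. We claim that
\begin{equation}\label{eq:inner}
c_i>f(\bar q)\quad\Longrightarrow\quad\|q_i-\bar q\|\le r_i\quad\text{and, if }i\ge1,\quad c_i-f(\bar q)\le20K\lambda r_i^2 .
\end{equation}
For $i=0$ this holds because the projection is nonexpansive and fixes $\bar q$.

Suppose that \eqref{eq:inner} holds for some $i<I$, and that $c_{i+1}>f(\bar q)$. Then $c_i>f(\bar q)$, so $\|x-\bar q\|\le r_i+K^{-5}r$ in round $i$. Apply Lemma~\ref{lem:level} at $\bar q$ to the error of ${\tt Sample}_j(x)$, with $\varsigma=K^{-22}r$. Since $r_i>K^{-4}r$, there is a point of value at most $f(\bar q)+\lambda r_i^2$ within $2r_i$ of the sampled point. The recursive call has radius $2r_i$, so
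\[
c_{i+1}-f(\bar q)\le\lambda r_i^2+4K\lambda r_i^2\le20K\lambda r_{i+1}^2 .
\]
Next, $\|p-q_{i+1}\|\le\|p-\bar q\|$. Strong convexity of the proximal objective then gives
\[
\frac\mu2\|q_{i+1}-\bar q\|^2\le f(q_{i+1})-f(\bar q)\le20K\lambda r_{i+1}^2 .
\]
As $\mu\ge64K\lambda$, this proves \eqref{eq:inner}.

Let $c^\circ=\min\{c_I,f(\bar q)\}$, and let $q^\circ$ be the projection of $p$ onto $\{f\le c^\circ\}$. The point $\bar q$ is the projection of $p$ onto $\{f\le f(\bar q)\}$, so $q^\circ$ is either $q_I$ or $\bar q$. By \eqref{eq:inner},
\begin{equation}\label{eq:ideal}
\|q^\circ-q_I\|\le K^{-4}r,\qquad c^\circ\ge c_I-\tau\lambda r^2/4\ge f(u)+\lambda r^2/2 .
\end{equation}
By convexity, \eqref{eq:pu} and \eqref{eq:ideal}, we have $\|\nabla f(\bar q)\|\ge\lambda r/(4K^{1/3})$. So both cases of \eqref{eq:dichotomy} give
\[
\|p-q^\circ\|\ge\|p-\bar q\|\ge K^{-3/2}r .
\]
Put $n^\circ=(p-q^\circ)/\|p-q^\circ\|$. Then $f(q^\circ)=c^\circ$, and $\nabla f(q^\circ)$ is a positive multiple of $n^\circ$. For the last output $(y,\rho)$ of {\tt Project}, the vector $\rho\,\nn(y)$ is within $2K^{-4}r$ of $p-q^\circ$. Since $y$ is regular,
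\begin{equation}\label{eq:normal}
\|\nn(y)-n^\circ\|\le K^{-2}.
\end{equation}

We also have $\|\nabla f(q^\circ)\|\le\|\nabla f(\bar q)\|$. Indeed, suppose that $q^\circ\ne\bar q$, so that $\ell=\|p-q^\circ\|-\|p-\bar q\|>0$. Both gradients point towards $p$, and convexity gives
\[
\ell\,\|\nabla f(q^\circ)\|\le f(\bar q)-f(q^\circ)\le\ell\,\|\nabla f(\bar q)\| .
\]
Thus \eqref{eq:dichotomy} implies
\begin{equation}\label{eq:dichotomy2}
\|p-q^\circ\|\ge\tau\Delta\qquad\text{or}\qquad\|\nabla f(q^\circ)\|\le\Lambda\tau\Delta .
\end{equation}

\emph{Step 4: the momentum step.} From now on $x$ and $v$ denote their values at the start of the outer iteration. Put $\delta=c_0-f(u)\ge\lambda r^2$, and let
\[
M^\circ=\ip{n^\circ}{v-p},\qquad W=\ip{n^\circ}{p-u} .
\]
We have $W\ge0$ because $f(u)\le c^\circ$. Hence, in every iteration,
\begin{equation}\label{eq:always}
\ip{n^\circ}{v-u}=M^\circ+W\ge M^\circ .
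\end{equation}

Call the iteration \emph{productive} if $c_I-f(u)\le(1-\tau/4)\delta$. We show that an unproductive iteration satisfies
\begin{equation}\label{eq:margin}
\ip{n^\circ}{v-u}\ge\max\{\Delta,|M^\circ|\}-r/K .
\end{equation}
In such an iteration, \eqref{eq:ideal} gives $c^\circ\ge c_0-\tau\delta/2$. By Step 2, there is a point $x^\circ$ with $f(x^\circ)\le c_0$ and $\|x-x^\circ\|\le K^{-5}r$. For $\theta\in[0,1]$ let $u_\theta=(1-\theta)x^\circ+\theta u$, so that $f(u_\theta)\le c_0-\theta\delta$. Since $p-x=\frac\tau{1-\tau}(v-p)$,
\begin{equation}\label{eq:theta}
\ip{n^\circ}{p-u_\theta}\le\frac{(1-\theta)\tau}{1-\tau}M^\circ+\theta W+K^{-5}r .
\end{equation}

First take $\theta=\tau/2$. Then $f(u_\theta)\le c^\circ$, so the left side of \eqref{eq:theta} is nonnegative. If $M^\circ<0$, this yields $W\ge2|M^\circ|-r/K$. Together with \eqref{eq:always}, it shows that $M^\circ+W\ge|M^\circ|-r/K$ for either sign of $M^\circ$.

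Next take $\theta=\tau$. By convexity at $q^\circ$ and \eqref{eq:dichotomy2},
\[
\ip{n^\circ}{p-u_\tau}\ge\|p-q^\circ\|+\frac{\tau\delta}{2\|\nabla f(q^\circ)\|}\ge\min\Big\{\tau\Delta,\frac{r^2}{128K\Delta}\Big\}=\tau\Delta ,
\]
where we used $r^2=144\sqrt K\Delta^2$. So \eqref{eq:theta} gives $M^\circ+W\ge\Delta-r/K$. This proves \eqref{eq:margin}.

The vector $v-p$ is a combination of normals at regular points, with weight at most $Kr$. By Lemma~\ref{lem:normal}(b) and \eqref{eq:normal},
\[
|M-M^\circ|\le2r/K,\qquad|\ip{\nn(y)-n^\circ}{v-u}|\le r/K .
\]
Put $M_+=\max\{\Delta,|M|\}$. By \eqref{eq:always}, $\ip{\nn(y)}{v-u}\ge-M_+-3r/K$ in every iteration. By \eqref{eq:margin}, $\ip{\nn(y)}{v-u}\ge M_+-4r/K$ in an unproductive one.

The update of $v$ has stepsize $\eta=\Delta^2/M_+\le\Delta$. It changes $\|v-u\|^2$ by at most $-2\eta\ip{\nn(y)}{v-u}+\Delta^2$. Since $r/K\le\Delta/16$, this change is at most $4\Delta^2$ in a productive iteration and at most $-\Delta^2/2$ in an unproductive one.

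\medskip\emph{Step 5: counting.} By \eqref{eq:ratio}, the number $P$ of productive iterations satisfies
\[
P\le4\sqrt K\ln(6/\lambda)\le8\sqrt K\ln\kappa .
\]
Initially $\|v-u\|^2\le4r^2$. So there are at most $8r^2/\Delta^2+8P$ unproductive iterations. Altogether
\[
m\le1152\sqrt K+72\sqrt K\ln\kappa<100\sqrt K\ln\kappa ,
\]
which contradicts the choice of $m$.
\end{proof}

\section{Proofs of the Theorems}\label{app:thms}

\subsection{Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Run ${\tt NMC}_J(0,1)$. Since $\lambda_J\le1/\kappa$ and $\|x^*\|\le1$, Lemma~\ref{lem:key} shows that a good run returns an $\varepsilon$-solution.

It remains to count comparisons. Let $P_l$ and $Q_j$ be the costs of ${\tt Prox}_l$ and ${\tt NMC}_j$. Put $b=C\sqrt K\ln^2\kappa$ with $C$ large. Each routine calls its own next level at most $b$ times, and every virtual point has at most $K$ terms. Recall that $D_l=D_0K^{l/2}$ and $b\ge2\sqrt K$. Lemma~\ref{lem:prox} gives
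\[
P_l\le K^{O(1)}D_0\,b^l\ln^2(d\kappa).
\]
The routine {\tt Prox} never calls {\tt NMC}. Hence $Q_0\le K^{O(1)}D_0$ and
\[
Q_j\le b\,Q_{j-1}+K^{O(1)}\big(P_{j+50}+D_j\ln(d\kappa)\big).
\]
It follows that $Q_J\le(J+1)K^{O(1)}D_0\,b^J\ln^2(d\kappa)$.

By the choice of $K$, we have $(C\ln^2\kappa)^J=K^{O(1)}$. Also $D_0K^{J/2}\le K^{O(1)}\kappa^\alpha$. Therefore
\[
Q_J\le K^{O(1)}\kappa^\alpha\ln^2(2d),
\]
which is the stated bound. The same recurrences without the logarithmic factors count the Gaussian directions. There are at most $K^{O(1)}\kappa^\alpha\le\kappa^2$ of them, as used in Appendix~\ref{app:prelim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $x^0=0$. By a volume argument, the ball of radius $R$ in $\R^k$ contains $2^k$ points $c$ at pairwise distance at least $R/2$. The functions
\[
f_c(x)=\frac{32\varepsilon}{R^2}\sum_{i=1}^k(x_i-c_i)^2
\]
satisfy both assumptions. Their sets of $\varepsilon$-solutions are disjoint, because $R/\sqrt{32}<R/4$. Once its randomness is fixed, the method has at most $2^N$ possible outputs. Its success probability for a uniformly random $c$ is therefore at most $2^{N-k}$.
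\end{proof}

\subsection{Strongly Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
For $t=0,\dots,T-1$, apply Theorem~\ref{thm:convex} from the current point with radius $R_t=2^{-t}R$ and accuracy $\mu R_t^2/8$. Repeat each stage $\lceil\log_4(4T)\rceil$ times and keep the best output.

If the current point is within $R_t$ of $x^*$, the stage fails with probability at most $1/(4T)$. If the stage succeeds, strong convexity puts its output within $R_{t+1}$ of $x^*$. So with probability at least $3/4$, the final gap is at most $\mu R_{T-1}^2/8\le\varepsilon$.

Finally, $d\mu^\alpha\le S_\alpha$, and hence $d\le\kappa$. The factor $\ln^2(2d)$ is therefore absorbed into $\chi(\kappa)$.
\end{proof}

\end{document}
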